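# A short proof of asymptotic minimaxity of the wavelet method for piecewise entire regression

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* Primary 62G05; Secondary 62G20.

*Key words and phrases.* Minimax risk, band-limited functions, wavelets, hard thresholding.

**Abstract.** Golubev's theorem asserts that wavelet hard thresholding attains the exact minimax constant for piecewise entire regression functions with unknown jumps. We derive it from one application of the Parseval formula for Fourier series and one integration by parts. The printed statement needs a correction: in general a bounded number of resolution levels must be added to the estimator. We prove that this correction cannot be avoided.

## 1 Introduction

Wavelet thresholding is usually analysed up to constant or logarithmic factors, see Donoho & Johnstone (1994). Golubev (1998) found a problem in which it attains the exact constant. The observations are

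$$\mathrm dX_n(t)=f(t)\,\mathrm dt+\frac{\sigma}{\sqrt n}\,\mathrm dw(t),\qquad t\in[0,1],$$

where $w$ is a Wiener process. Let $\mathcal F^0(W_n,P)$ consist of the real functions

$$t\mapsto\int_{-\pi W_n}^{\pi W_n}\mathrm e^{\mathrm it\xi}g(\xi)\,\mathrm d\xi,\qquad \int_{-\pi W_n}^{\pi W_n}|g(\xi)|^2\,\mathrm d\xi\le P .$$

We write $f\in\mathcal F^M(W_n,P)$ if there are points $0=\tau_0<\dots<\tau_M=1$ and functions $f_1,\dots,f_M\in\mathcal F^0(W_n,P)$ such that $f=f_l$ on $[\tau_{l-1},\tau_l)$. We put $f=0$ outside $[0,1]$. The numbers $M,P,\sigma$ are fixed and $n\to\infty$.

From the theorem of Pinsker (1980) and the theory of prolate spheroidal functions, Golubev identifies $\sigma^2W_n/n$ as the asymptotic minimax risk over $\mathcal F^0(W_n,P)$. We do not use this fact, but it explains the interest of his main result, Theorem 3. That theorem states that if $W_n/\log^3n\to\infty$, then a thresholding estimator $f_n$ with a tuning parameter $h$ satisfies

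$$\sup_{f\in\mathcal F^M(W_n,P)}\mathbf E_f\|f_n-f\|^2\le(1+2h)\frac{\sigma^2W_n}{n}\qquad\text{for all large } n. \tag{1}$$

The printed estimator stops at the level $j_1=\log_2(n/W_n)$, and **with this choice (1) is false in general**. Functions in the class have jumps as large as $\sqrt{PW_n}$, so the discarded levels can carry energy of order $PW_n/n$, the order of the main term. The factor $W_n$ is lost in Golubev's Lemma 1, where the $\mathbf L_2$-norm of a product is bounded by the product of the $\mathbf L_2$-norms.

We therefore treat all cutoffs $j_1=\log_2(Ln/W_n)$ with $1\le L\le\log^2n$, including the printed one. Theorem 1 gives (1) for every $0<h<1/2$ once $L$ exceeds a constant. The class, the condition on $W_n$, the threshold and the other parameters are unchanged. Theorem 2 shows that neither the restriction on $L$ nor the restriction on $h$ can be dropped.

The only earlier proof known to us is Golubev's, which rests on five lemmas. It studies the projection on the father functions, and this requires an estimate of an infinite product and two Poisson summations with aliasing terms. A separate lemma bounds the individual coefficients. We work with the mother function, one level at a time. There the wavelet coefficients of a band-limited function are ordinary Fourier coefficients, and a single Parseval identity replaces his Lemmas 2–5. We also sort the coefficients by position before looking at the threshold, which reduces the stochastic part to two one-line inequalities.

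The individual tools are not new. The Parseval computation is classical in frame theory (Daubechies (1992), Chapter 3), and Blu & Unser (1999) give related error formulas for band-limited functions. Wavelets that meet a jump are counted separately in Donoho & Johnstone (1994), Hall, McKay & Turlach (1996) and Golubev (1998). From the last paper we also keep the splitting into low and high frequencies in the truncation error. Theorem 2 uses the standard averaging argument for widths of octahedra, cf. Sofman (1969).

## 2 Main result

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $\mathbf L_2(\mathbb R)$, and $\hat u(\xi)=\int\mathrm e^{-\mathrm it\xi}u(t)\,\mathrm dt$. Let $\varphi,\psi$ be real orthonormal father and mother wavelets with $2\pi$-periodic filter $m_0=m_0^N$. We assume that, for all large $N$ and a constant $A_0>0$,

i) $m_0$ is a trigonometric polynomial of degree $N$;

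ii) $1-|m_0(\xi)|^2\le\xi^2$ for $|\xi|\le1$, and hence for all $\xi$;

iii) $|m_0(\xi)|^2\le\exp(-A_0Nh^2)$ for $\pi(1+h)/2\le\xi\le\pi$.

These are Golubev's conditions, except that he requires the smaller bound $(\xi/2)^{2N}$ in ii). Our results thus apply under his conditions as well.

We use the following standard facts (Daubechies (1992), Chapters 5 and 6). The function $|m_0|$ is even. By i), each of $\varphi,\psi$ is supported in an interval of length $2N$. Finally $|\hat\varphi|\le1$, so that

$$|\hat\psi(\xi)|^2=|m_0(\pi+\xi/2)|^2\,|\hat\varphi(\xi/2)|^2\le|m_0(\pi+\xi/2)|^2=1-|m_0(\xi/2)|^2. \tag{2}$$

The Daubechies filters satisfy i)–iii). For them $1-|m_0(\xi)|^2=C_N\int_0^\xi\sin^{2N-1}x\,\mathrm dx$, where $C_N^{-1}=\int_0^\pi\sin^{2N-1}x\,\mathrm dx$. For $0\le\xi\le\pi/2$ the substitution $\sin x=v\sin\xi$ gives

$$1-|m_0(\xi)|^2=\sin^{2N}\xi\cdot C_N\int_0^1\frac{v^{2N-1}\,\mathrm dv}{\sqrt{1-v^2\sin^2\xi}}\le\sin^{2N}\xi,$$

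because the second factor increases to $1/2$ at $\xi=\pi/2$. This yields ii). It also yields iii) with $A_0=\pi^2/4$, since $\cos^{2N}(\pi h/2)\le\exp(-\pi^2Nh^2/4)$. Letting $\xi\to0$ shows that these filters violate the printed form of ii) when $N\ge2$, which is why we relaxed it.

For $W>0$ consider the orthonormal basis

$$\varphi_k(t)=\sqrt W\varphi(Wt-k),\qquad\psi_{jk}(t)=\sqrt{2^jW}\,\psi(2^jWt-k),\qquad j\ge0,\ k\in\mathbb Z.$$

Let $\alpha_k,\beta_{jk}$ be the coefficients of $f$ in this basis, and put $\tilde\alpha_k=\int_0^1\varphi_k\,\mathrm dX_n$, $\tilde\beta_{jk}=\int_0^1\psi_{jk}\,\mathrm dX_n$. The estimator is

$$f_n=\sum_k\tilde\alpha_k\varphi_k+\sum_{0\le j\le j_1}\sum_k\beta^*_{jk}\psi_{jk},\qquad\beta^*_{jk}=\tilde\beta_{jk}\mathbf 1\{|\tilde\beta_{jk}|\ge t_n\},\qquad t_n=\sqrt{\frac{2\sigma^2\log n}{n}}. \tag{3}$$

Denote the jumps of $f$ by $d_l=f(\tau_l+)-f(\tau_l-)$, and let $\Delta(f)=\sum_{l=0}^M|d_l|$.

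**Theorem 1.** *Fix $0<h<1$. Suppose that $W_n/\log^3n\to\infty$ and $1\le L=L_n\le\log^2n$, and take in (3)*

$$W=\frac{W_n}{1-h},\qquad N=\Big\lceil\frac{(1+h)\log n}{A_0h^2}\Big\rceil,\qquad j_1=\Big\lfloor\log_2\frac{Ln}{W_n}\Big\rfloor. \tag{4}$$

*Then*

$$\sup_{f\in\mathcal F^M(W_n,P)}\mathbf E_f\|f_n-f\|^2\le\Big(\frac{\sigma^2}{1-h}+\frac{27M^2P}{L}\Big)\frac{W_n}{n}+O\Big(\frac{\log^3n}{n}\Big). \tag{5}$$

*Let moreover $h<1/2$, so that $\gamma=1+2h-(1-h)^{-1}>0$.*

*(a) If $L\ge28M^2P/(\gamma\sigma^2)$, then (1) holds.*

*(b) If $L=1$ and $W_n=o(n)$, then (1) holds with the supremum restricted to $\Delta(f)\le\Delta_n$, for any sequence $\Delta_n=o(\sqrt{W_n})$.*

In particular, $L=\log n$ gives (1) for all $M$ and $P$, without knowledge of either. The printed choice $L=1$ suffices when $28M^2P\le\gamma\sigma^2$, and in the situation of (b), which includes bounded jumps. The next result, which is not needed for Theorem 1, shows that the term of order $P/L$ in (5) is really present.

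**Theorem 2.** *In the setting of (4), let $0<h<1$, $M\ge2$ and $W_n=o(n)$. Then for all large $n$*

$$\sup_{f\in\mathcal F^M(W_n,P)}\mathbf E_f\int_0^1(f_n-f)^2\,\mathrm dt\ge\Big(\frac{\sigma^2}{1-h}+\frac{(1-h)P}{7L}\Big)\frac{W_n}{n}.$$

Thus, as soon as one interior jump is allowed, (1) forces $h<1/2$ and $L\ge P/(14\gamma\sigma^2)$. This is the condition in (a) up to a factor depending only on $M$. For example, take $L=1$, $P=\sigma^2$ and $h=0.1$. The maximal risk then exceeds $1.23\,\sigma^2W_n/n$, whereas (1) claims $1.2\,\sigma^2W_n/n$.

## 3 Proof of Theorem 1

Throughout, $n$ is large and $\varepsilon=n^{-1-h/2}$. Constants in $O(\cdot)$ depend only on $h,A_0,M,P,\sigma$. We first show that a band-limited function has almost no energy on the levels above its band.

**Lemma 1.** *Let $J\ge0$ be an integer, $u\in\mathbf L_2(\mathbb R)$, and $\hat u(\xi)=0$ for $|\xi|>\pi2^JW_n$. Then*

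$$\sum_{j\ge J}\sum_k|\langle u,\psi_{jk}\rangle|^2\le\varepsilon\|u\|^2.$$

*Proof.* Let $j\ge J$ and $D=2^jW$. Since $\hat u$ vanishes outside $[-\pi D,\pi D]$,

$$\langle u,\psi_{jk}\rangle=\frac1{2\pi\sqrt D}\int_{-\pi D}^{\pi D}\hat u(\xi)\,\overline{\hat\psi(\xi/D)}\,\mathrm e^{\mathrm ik\xi/D}\,\mathrm d\xi .$$

These are Fourier coefficients on $[-\pi D,\pi D]$, so the Parseval formula gives

$$\sum_k|\langle u,\psi_{jk}\rangle|^2=\frac1{2\pi}\int|\hat u(\xi)|^2\,\Big|\hat\psi\Big(\frac{\xi}{2^jW}\Big)\Big|^2\mathrm d\xi. \tag{6}$$

On the support of $\hat u$ the variable $x=\xi/(2^JW)$ satisfies $|x|\le\pi(1-h)$. By (2), iii) and (4), we have $|\hat\psi(2^{-r}x)|^2\le n^{-1-h}$ for every $r\ge0$. By (2) and ii), the same quantity is at most $3\cdot4^{-r}$. Use the first bound for $r\le\log_2n$ and the second for the remaining $r$:

$$\sum_{r\ge0}|\hat\psi(2^{-r}x)|^2\le(1+\log_2n)\,n^{-1-h}+4n^{-2}\le\varepsilon .$$

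It remains to sum (6) over $j=J+r$. □

Applied to the low frequencies of $f$, the same lemma controls the truncation error. The definition of $\mathcal F^0(W_n,P)$, the Plancherel formula and the Cauchy–Schwarz inequality give

$$\|f_l\|^2\le2\pi P,\qquad\|f_l'\|^2\le2\pi P(\pi W_n)^2,\qquad\sup_t f_l^2(t)\le2\pi PW_n. \tag{7}$$

**Lemma 2.** *For $f\in\mathcal F^M(W_n,P)$ and every integer $J\ge0$,*

$$\sum_{j\ge J}\sum_k\beta_{jk}^2\le\frac{3\Delta^2(f)}{\pi^22^JW_n}+6\pi MP\,(4^{-J}+\varepsilon).$$

*Proof.* Put $\Omega=\pi2^JW_n$ and write $f=u+v$, where $\hat u=\hat f\,\mathbf 1\{|\xi|\le\Omega\}$. Let $f'$ be the piecewise derivative of $f$. Integration by parts gives

$$\mathrm i\xi\hat f(\xi)=\sum_{l=0}^M d_l\,\mathrm e^{-\mathrm i\xi\tau_l}+\widehat{f'}(\xi).$$

Dividing by $\xi$ and taking the $\mathbf L_2$-norm over $|\xi|>\Omega$, we get $\|v\|\le\Delta(f)/\sqrt{\pi\Omega}+\|f'\|/\Omega$. Now apply Lemma 1 to $u$ and the Bessel inequality to $v$:

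$$\Big(\sum_{j\ge J}\sum_k\beta_{jk}^2\Big)^{1/2}\le\sqrt\varepsilon\,\|f\|+\frac{\Delta(f)}{\sqrt{\pi\Omega}}+\frac{\|f'\|}{\Omega}.$$

By (7), $\|f\|^2\le2\pi MP$ and $\|f'\|^2/\Omega^2\le2\pi MP\,4^{-J}$. The lemma follows from $(a+b+c)^2\le3(a^2+b^2+c^2)$. □

*Proof of Theorem 1.* The errors $\tilde\alpha_k-\alpha_k$ and $z_{jk}=\tilde\beta_{jk}-\beta_{jk}$ are centred Gaussian variables with variance at most $\sigma^2/n$. The function $\psi_{jk}$ is supported in a closed interval $S_{jk}$ of length $2N/(2^jW)$, and consecutive intervals are shifted by $1/(2^jW)$.

For $0\le j\le j_1$, call $(j,k)$ *singular* if $S_{jk}$ contains one of $\tau_0,\dots,\tau_M$, and *regular* if $S_{jk}$ lies in some $(\tau_{l-1},\tau_l)$. In the remaining case $S_{jk}$ misses $[0,1]$ and $\beta^*_{jk}=\beta_{jk}=0$. By orthonormality the risk is the sum of the following four contributions.

*Father coefficients.* At most $W+2N+1$ of the $\varphi_k$ have supports meeting $[0,1]$. They contribute at most $\sigma^2W/n+O(\log n/n)$.

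*Singular coefficients.* There are at most $(M+1)(2N+1)$ of them on each level, and so $O(\log^2n)$ in all. Thresholding moves a number by at most $t_n$, whence

$$|\beta^*_{jk}-\beta_{jk}|\le t_n+|z_{jk}|.$$

Their contribution is therefore $O(\log^3n/n)$.

*Regular coefficients.* Each of them equals $\langle f_l,\psi_{jk}\rangle$ for some $l$. Lemma 1 with $J=0$, applied to $f_1,\dots,f_M$, gives

$$\sum_{\text{regular}}\beta_{jk}^2\le\delta^2,\qquad\text{where }\ \delta^2=2\pi MP\varepsilon .$$

In particular each of them satisfies $|\beta_{jk}|\le\delta$, and so

$$(\beta^*_{jk}-\beta_{jk})^2\le\beta_{jk}^2+z_{jk}^2\,\mathbf 1\{|z_{jk}|\ge t_n-\delta\}.$$

Put $y=\sqrt n\,(t_n-\delta)/\sigma=\sqrt{2\log n}-O(n^{-h/4})$. Then $y^2/2=\log n-o(1)$, and for a standard normal variable $\eta$

$$\mathbf E\,\eta^2\mathbf 1\{|\eta|\ge y\}=O\big(y\,\mathrm e^{-y^2/2}\big)=O\big(\sqrt{\log n}/n\big).$$

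The number of regular pairs is at most $\sum_{0\le j\le j_1}2^jW\le2Ln/(1-h)$. Hence they contribute at most $\delta^2+O(L\sqrt{\log n}/n)=O(\log^3n/n)$.

*Discarded levels.* Apply Lemma 2 with $J=\max(j_1+1,0)$, for which $2^{-J}\le W_n/(Ln)$. By (7), $\Delta^2(f)\le(2M)^2\cdot2\pi PW_n$. So these levels contribute at most

$$\Big(\frac{24}{\pi}+6\pi\Big)M^2P\,2^{-J}+O(\varepsilon)\le\frac{27M^2P}{L}\,\frac{W_n}{n}+O(\varepsilon).$$

Adding the four contributions proves (5). Statement (a) follows because $\log^3n=o(W_n)$. In case (b), Lemma 2 bounds the last contribution by $O(\Delta_n^2/n+W_n^2/n^2+\varepsilon)=o(W_n/n)$, and (1) follows from $\gamma>0$. □

## 4 Proof of Theorem 2

The estimator takes its values in a space of dimension $O(Ln)$, and such a space cannot fit a jump at every position. In this section all norms, distances and projections are those of $\mathbf L_2[0,1]$.

Let $V$ be the span of the restrictions to $[0,1]$ of the basis functions in (3), and let $\Pi$ be the orthogonal projector on $V$. Counting the supports that meet $[0,1]$, we find for large $n$

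$$\dim V\le2^{j_1+1}W+O(\log^2n)\le\frac m2,\qquad\text{where }\ m=\Big\lceil\frac{5Ln}{1-h}\Big\rceil .$$

The function

$$s(t)=\sqrt{2\pi PW_n}\;\frac{\sin(\pi W_nt)}{\pi W_nt}$$

and all its shifts belong to $\mathcal F^0(W_n,P)$. The functions

$$u_i(t)=s(t-i/m)\,\mathbf 1\{i/m\le t<(i+1)/m\},\qquad 0\le i<m,$$

are orthogonal and have a common norm $\rho$. Since $W_n/m\to0$, we have $\rho^2=(1+o(1))\,2\pi PW_n/m$.

The Bessel inequality, applied to each vector of an orthonormal basis of $V$, gives

$$\sum_i\|\Pi u_i\|^2\le\rho^2\dim V\le m\rho^2/2 .$$

Hence $\operatorname{dist}^2(u_i,V)\ge\rho^2/2$ for some $i$. This $u_i$ is the difference of the two functions $s(t-i/m)\mathbf 1\{t<\tau\}$ with $\tau=(i+1)/m$ and $\tau=i/m$. Both belong to $\mathcal F^M(W_n,P)$, since $M\ge2$. By the triangle inequality one of them, say $f$, satisfies

$$\operatorname{dist}^2(f,V)\ge\frac{\rho^2}{8}=\Big(\frac{\pi}{20}+o(1)\Big)\frac{(1-h)PW_n}{Ln}. \tag{8}$$

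At least $W-2N-1$ of the $\varphi_k$ are supported in $[0,1]$. They are orthonormal elements of $V$, and for each of them $\langle f_n-\Pi f,\varphi_k\rangle=\tilde\alpha_k-\alpha_k$ has variance $\sigma^2/n$. As $f_n\in V$,

$$\mathbf E_f\|f_n-f\|^2=\operatorname{dist}^2(f,V)+\mathbf E_f\|f_n-\Pi f\|^2\ge\operatorname{dist}^2(f,V)+\frac{\sigma^2(W-2N-1)}{n}.$$

The theorem now follows from (8), because $\pi/20>1/7$ and $N=o(W_n/L)$. □
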